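# The Approximation Threshold of Box-Constrained $\ell_0$ Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Liu, Shu, Wang, and Zhang recently formulated robust PCA with a rank constraint, an $\ell_0$ penalty $\lambda$, and an amplitude bound $\xi$, and analyzed alternating minimization locally. We ask how close to the global optimum their iteration, or any efficient method, can come. The answer is independent of the dimensions and the rank, and is governed by $\kappa=\xi/\sqrt{2\lambda}$. Ordinary PCA has approximation ratio $1+\kappa^2$, and under the Small-Set Expansion Hypothesis no polynomial-time algorithm does better. If the PCA residual is at most $\delta\le1$ times the last retained singular value and $\kappa\ge1$, the best ratio is of order $\kappa+\delta\kappa^2$. It equals $(\frac12+o(1))\delta\kappa^2$ when $1/\kappa\ll\delta\ll1$. Alternating minimization attains these ratios in at most $\kappa$ iterations under a new continuation schedule, with no incoherence or randomness assumption. The original geometric schedule does not.

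## 1. Introduction

Robust principal component analysis (RPCA) splits a matrix $D\in\mathbb R^{m\times n}$ into a low-rank part $Z$ and a sparse part $S$. Convex [6] and nonconvex [14] methods recover the two parts when $Z$ is incoherent and the support of $S$ is well spread. Much less is known for arbitrary data.

Lyu et al. [13] proposed the formulation
$$
\min_{S,Z}\ \tfrac12\|D-Z-S\|_F^2+\lambda\|S\|_0\quad\text{s.t.}\quad \operatorname{rank}(Z)\le p,\quad \|S\|_\infty\le\xi, \tag{1.1}
$$
where $1\le p<\min(m,n)$. Their algorithm, $\ell_0$-AltMin, alternates clipped hard thresholding with truncated SVD while lowering the penalty geometrically. They prove block optimality and local convergence, but give no global guarantee. In their theory the box serves to keep the iterates bounded, and the benefit of continuation is shown only by experiment. We ask what the box and the continuation are worth when the output is compared with the global minimum of (1.1).

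Earlier approximation results concern models without a box. Entrywise $\ell_0$ and $\ell_1$ low-rank approximation are NP-hard [8]. The polynomial-time algorithms of [5, 18] lose factors that grow with the rank and the dimension. Ban et al. [1] give approximation schemes for fixed rank and, under the Small-Set Expansion Hypothesis, exclude every constant ratio for entrywise $\ell_q$ loss with $1<q<2$. Bertsimas et al. [3] certify solutions of a related ridge-regularized model instance by instance, using relaxations and branch-and-bound.

For sparse minimization of a smooth *convex* loss, a ratio of order $\kappa=\xi/\sqrt{2\lambda}$ follows from the sparsity–accuracy trade-off of [17]. Global guarantees for hard thresholding are also known under restricted strong convexity [10, 12]. Neither applies to (1.1), where eliminating $Z$ leaves a nonconvex loss in $S$. We show that this nonconvexity raises the best possible ratio from order $\kappa$ to order $\kappa^2$, and we quantify the transition.

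We make three contributions. First, we determine the exact approximation threshold $1+\kappa^2$ of (1.1) under the Small-Set Expansion Hypothesis. Second, we give a continuation schedule under which $\ell_0$-AltMin has a global guarantee that improves with the singular value gap. We match it with lower bounds, including the leading constant in the range $1/\kappa\ll\delta\ll1$. Third, we show that every schedule that reaches its final penalty in $K$ steps can lose a factor of order $\kappa^2/K$, even at rank one. To our knowledge, no approximation ratio for (1.1) was previously known.

Section 2 presents the schedule and the main theorem. Section 3 analyzes the iteration, Section 4 gives the hardness results, and Section 5 concludes. Proofs are collected in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, $\sigma_i$ for the $i$-th largest singular value, and $\mathcal T_p$ for any rank-$p$ truncated SVD. Set
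$$
\tau=\sqrt{2\lambda},\qquad \kappa=\xi/\tau,\qquad F(S,Z)=\|D-Z-S\|^2+\tau^2\|S\|_0 .
$$
Thus $F$ is twice the objective of (1.1). Its minimum over feasible pairs is $F^*$. An algorithm has *ratio* $\alpha$ if it always returns a feasible pair with $F\le\alpha F^*$.

## 2. Main results

### 2.1. A bound for all data

The operator $\mathcal H_{\lambda,\xi}$ of [13] acts entrywise. It sends $y$ to $0$ if $y^2\le2\lambda+(|y|-\xi)_+^2$, and otherwise clips $y$ to $[-\xi,\xi]$. It solves the $S$-subproblem of (1.1) exactly.

A *schedule* is a sequence $\lambda_1\ge\lambda_2\ge\dots\ge\lambda$. Starting from $S^{(0)}=0$ and $Z^{(0)}=\mathcal T_p(D)$, the iteration is
$$
S^{(k)}=\mathcal H_{\lambda_k,\xi}(D-Z^{(k-1)}),\qquad Z^{(k)}=\mathcal T_p(D-S^{(k)}). \tag{2.1}
$$
We write $F_k=F(S^{(k)},Z^{(k)})$, always evaluated at the target penalty $\lambda$.

**Proposition 2.1** (Universal bound). *For every schedule, every $k\ge0$, and every feasible $(S,Z)$,*
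$$
F_k\le\|D-\mathcal T_p(D)\|^2\le\|D-Z\|^2\le(1+\kappa^2)F(S,Z).
$$

### 2.2. A gap-adapted schedule

**Algorithm 2.1** ($\ell_0$-AltMin with gap-adapted continuation).

*Require:* $D,p,\lambda,\xi$, a number $\theta\in(0,1)$, and an integer $K$ with $1\le K\le\kappa$.

1. Set $\gamma=1-\theta$, $a_0=1$, and $a_k=2\gamma^k$ for $k\ge1$.
2. Set $A_k=a_0+\dots+a_{k-1}$ and $\lambda_k=\lambda A_K/A_k$ for $1\le k\le K$.
3. Perform $K$ steps of (2.1) and return $(S^{(K)},Z^{(K)})$.

As $\theta\to0$ the penalties tend to $\lambda(2K-1)/(2k-1)$, so they decay harmonically.

### 2.3. The approximation threshold

**Definition 2.2** (Separated data). For $\delta>0$, let $\mathcal D_\delta$ be the class of pairs $(D,p)$ with
$$
\|D-\mathcal T_p(D)\|\le\delta\,\sigma_p(D),
$$
and let $\mathcal D_\infty$ contain all pairs. For fixed rational $\lambda,\xi>0$, let $\alpha^*(\delta)$ be the infimum of the ratios of polynomial-time algorithms on rational inputs in $\mathcal D_\delta$.

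The same quotient, evaluated at a limit point, appears in the local contraction bound of [13]. Here it is computed from the data by one SVD.

**Theorem 2.3** (Approximation threshold). *Assume $\mathrm P\ne\mathrm{NP}$ and the Small-Set Expansion Hypothesis, stated in Section 4.*

1. *If $1\le\delta\le\infty$, then $\alpha^*(\delta)=1+\kappa^2$ for every $\kappa>0$.*
2. *If $\delta\le1\le\kappa$, then $\alpha^*(\delta)=\Theta(\kappa+\delta\kappa^2)$, with absolute constants.*
3. *If $\delta\to0$ and $\delta\kappa\to\infty$, then $\alpha^*(\delta)=(\frac12+o(1))\,\delta\kappa^2$.*

*All upper bounds are unconditional and are attained by the iteration (2.1).*

**Remark 2.4** (Model of computation). The lower bounds concern Turing machines with rational output. The upper bounds are written for exact SVDs, which the proofs use only through (A.1) and Lemma 3.1(ii). These inequalities hold up to an additive $2^{-b}$ for rational approximations of rank at most $p$, computable in time polynomial in $b$ and the input size. By Proposition 2.1, $F^*$ is either zero or at least $2^{-\mathrm{poly}}$ in the input size. Rounding therefore does not change $\alpha^*$.

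## 3. Global analysis of the iteration

### 3.1. Comparison with an arbitrary feasible pair

Each half-step satisfies a projection inequality with an explicit defect.

**Lemma 3.1** (Projection inequalities).

(i) *Let $0<t\le\xi$ and $\widehat S=\mathcal H_{t^2/2,\xi}(Y)$. If $\|S\|_\infty\le\xi$, then $\langle Y-\widehat S,\,S-\widehat S\rangle\le t\|S\|_1$.*

(ii) *Let $1\le p'\le p$, $\theta\in(0,1)$, and $\sqrt{p'}\,\sigma_{p+1}(Y)\le\theta\sqrt p\,\sigma_p(Y)$. If $\widehat Z=\mathcal T_p(Y)$ and $\operatorname{rank}(Z)\le p'$, then*
$$
\|Y-Z\|^2\ge\|Y-\widehat Z\|^2+(1-\theta)\|\widehat Z-Z\|^2 .
$$

Part (ii) is a gap-sensitive form of the relative concavity bound of Liu and Barber [12]. We chain the two parts in the manner of Csiszár and Tusnády [7]. This bounds a weighted average of the residuals. The schedule is chosen so that the same average bounds the final objective, including its $\ell_0$ term.

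**Theorem 3.2** (Global guarantee). *Let $1\le p'\le p$, and suppose that the iterates of Algorithm 2.1 satisfy*
$$
\sqrt{p'}\,\sigma_{p+1}(D-S^{(k)})\le\theta\sqrt p\,\sigma_p(D-S^{(k)}),\qquad 0\le k<K. \tag{3.1}
$$
*Then for every feasible $(S,Z)$ with $\operatorname{rank}(Z)\le p'$ and every $\varepsilon\in(0,1]$,*
$$
\Bigl(1-\frac\varepsilon2\Bigr)F_K\le\frac{\|D-Z\|^2}{A_K}+\frac{\|D-Z-S\|^2}{2\varepsilon}+3\tau\|S\|_1. \tag{3.2}
$$
*Consequently,*
$$
F_K\le\Bigl(\frac{1+\kappa^2}{A_K}+4\kappa\Bigr)F(S,Z),\qquad\text{where}\quad \frac1{A_K}\le\frac{\theta}{2-\theta}+\frac1{2K-1}. \tag{3.3}
$$
*For $K=\lfloor\kappa\rfloor$, the factor in (3.3) is at most $\frac{\theta}{2-\theta}(1+\kappa^2)+8\kappa$.*

### 3.2. Guarantees that depend only on the input

Condition (3.1) can be verified in advance in two situations.

**Corollary 3.3** (Separated data). *Let $0<\delta<1/8$, $\kappa\ge1$, $\beta=\delta^{1/3}$, and $\theta=\delta/(1-\beta)$. Let $K$ be the largest integer with $K\le\kappa$ and $(1-\theta)^{K-1}\ge\beta$. On $\mathcal D_\delta$, Algorithm 2.1 has ratio at most*
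$$
\frac{\delta\,(1+\kappa^2)}{2-4\delta^{1/3}}+8\kappa .
$$

**Corollary 3.4** (Overestimated rank). *Let $D$ be arbitrary, $\kappa\ge1$, and $1\le p'<p$. With $\theta=\sqrt{p'/p}$ and $K=\lfloor\kappa\rfloor$, the value $F_K$ is at most $\frac{\theta}{2-\theta}(1+\kappa^2)+8\kappa$ times the minimum of $F$ under rank budget $p'$.*

Corollary 3.4 is immediate, since (3.1) always holds for this $\theta$.

**Remark 3.5** (A very large box). Most experiments in [13] use $\xi=10^{10}$, for which the ratios are uninformative. Inequality (3.2) remains meaningful, because it involves only the actual size of the comparison pair.

### 3.3. Fast schedules

The term of order $\kappa^2/K$ in (3.3) cannot be removed by any choice of penalties.

**Theorem 3.6** (Cost of fast continuation). *Let $K\ge10$ and $\delta>0$. There is a two-column matrix $D$ with $(D,1)\in\mathcal D_\delta$ and $F^*>0$ such that, for every schedule with $\lambda_K=\lambda$,*
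$$
F_k\ge\Bigl\lfloor\frac{\kappa^2}{8K}\Bigr\rfloor F^*\qquad\text{for all }k\ge0 .
$$
*The same holds for the adaptive rule of [13] with initial penalty $\lambda_0$, factor $\rho$, warm-up $k_{\rm warm}$, and $\lambda_{\min}=\lambda$, provided that $K\ge k_{\rm warm}+1+\lceil\log_{1/\rho}(\lambda_0/\lambda)\rceil$.*

After the warm-up, that rule multiplies the penalty by $\rho$ whenever the residual norm exceeds $0.9$ times its previous value. If $\rho$ and $k_{\rm warm}$ are fixed and $\lambda_0/\lambda$ is polynomial in $\kappa$, its ratio is therefore $\Omega(\kappa^2/\log\kappa)$ on every $\mathcal D_\delta$. Algorithm 2.1 has ratio $O(\kappa)$ once $\delta\le1/\kappa$.

## 4. Hardness of approximation

Represent a regular graph on $V$ by its symmetric, doubly stochastic adjacency matrix $B$, and put $L=I-B$. For nonempty $T\subseteq V$, let $\operatorname{cut}(T)=\mathbf 1_T^\top L\mathbf 1_T$ and $\Phi(T)=\operatorname{cut}(T)/|T|$.

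**Hypothesis 4.1** (Small-Set Expansion [15, 16]). For every $\eta>0$ there is $\mu>0$ such that the following cases are NP-hard to distinguish.

- *Yes:* some $T$ with $|T|=\mu|V|$ has $\Phi(T)\le\eta$.
- *No:* every $T$ with $|T|=\mu|V|$ has $\Phi(T)\ge1-\eta$.

On a shifted Laplacian, any solution that improves on PCA by a constant factor reveals a small nonexpanding set.

**Lemma 4.2** (Extraction). *Let $L_W$ be the principal submatrix of $L$ on $W\subseteq V$, and let $p=|W|-1$. Let $\sigma>0$, $\varepsilon\in(0,1)$, and $\Lambda\ge128\kappa^3/\varepsilon^2$, and suppose that $D$ is symmetric with $D\succeq\sigma(I+\Lambda L_W)$. From a rational feasible pair with $F(S,Z)<(1-\varepsilon)^2\sigma^2$, one can compute in polynomial time a nonempty $T\subseteq W$ with*
$$
\Phi(T)<\tfrac12,\qquad |T|\le M:=\frac{2\xi\sigma}{\varepsilon\tau^2}.
$$

**Theorem 4.3** (Hardness from the rank constraint). *Assume Hypothesis 4.1 and $\mathrm P\ne\mathrm{NP}$. Even for positive definite $D$ and $p=n-1$, no polynomial-time algorithm has*

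(i) *a ratio $\alpha<1+\kappa^2$ on $\mathcal D_1$, or*

(ii) *a ratio $\alpha<\delta\kappa^2/2$ on $\mathcal D_\delta$, for a given $\delta\in(0,1)$.*

The link between small-set expansion and concentrated vectors of low Laplacian energy is known [2], and Ban et al. [1] used it for low-rank approximation. Lin, Mirrokni, and Woodruff [11] recently combined Laplacian quadratic forms with a peeling argument to obtain lower bounds for sparse least squares. What is new here is the calibration of the spectrum against the box, which produces the exact constants.

Theorem 4.3 becomes empty as $\delta\to0$, where (1.1) approaches a regression problem. To cover this range we adapt the Smooth Label Cover reduction of [4, 9].

**Proposition 4.4** (Hardness at every separation). *For $\kappa\ge100$ and every $\delta>0$, it is NP-hard to attain ratio $\kappa/100$ on $\mathcal D_\delta$.*

## 5. Conclusion

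The box makes (1.1) approximable within a factor independent of the dimensions and the rank. Without a spectral gap, the initial PCA step already has the best worst-case ratio. With a gap, the iteration of [13] is optimal up to constants if the penalty is lowered slowly, and it is asymptotically optimal when $1/\kappa\ll\delta\ll1$.

These statements concern objective values, not recovery of a planted decomposition. The sharp lower bounds depend on Hypothesis 4.1 and use growing rank. We have not determined the exact threshold for fixed $\delta\in(0,1)$.

## Appendix A. Proofs

Put $t_k=\sqrt{2\lambda_k}$, $r_k=\|D-S^{(k)}-Z^{(k)}\|^2$, and $E_k=D-S^{(k)}-Z^{(k-1)}$. Both half-steps of (2.1) are exact minimizations, so
$$
r_k\le\|E_k\|^2,\qquad \|E_k\|^2+t_k^2\|S^{(k)}\|_0\le r_{k-1}+t_k^2\|S^{(k-1)}\|_0. \tag{A.1}
$$

**Proof of Proposition 2.1.** Since $t_k$ is nonincreasing, (A.1) gives $r_k+t_k^2\|S^{(k)}\|_0\le r_0$ by induction. This proves the first inequality. The second is the Eckart–Young theorem. For the third, Cauchy–Schwarz gives
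$$
\|D-Z\|\le\|D-Z-S\|+\kappa\,\tau\sqrt{\|S\|_0}\le\sqrt{(1+\kappa^2)F(S,Z)}.\qquad\square
$$

**Proof of Lemma 3.1.** (i) Since $t\le\xi$, an entry $y$ is set to zero exactly when $|y|\le t$. Such an entry contributes at most $t|s|$ to the inner product. A retained, unclipped entry contributes zero. At a clipped entry, $y-\widehat s$ has the sign of $\widehat s=\pm\xi$, so $(y-\widehat s)(s-\widehat s)\le0$.

(ii) Let $R=Y-\widehat Z$ and $\sigma_i=\sigma_i(Y)$. The singular values of $\widehat Z+R/\theta$ form two groups, namely $\sigma_1,\dots,\sigma_p$ and $\sigma_i/\theta$ for $i>p$. Choose any $p'$ of them, with $j$ from the second group. The squares of these $j$ values sum to at most
$$
j(p/p')\sigma_p^2\le(p-p'+j)\sigma_p^2 .
$$
The right side is at most the sum of squares of the unchosen values in the first group. Hence the squares of all $p'$ chosen values sum to at most $\|\widehat Z\|^2$.

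By Eckart–Young, $\|\widehat Z+R/\theta-Z\|^2\ge\|R\|^2/\theta^2$. This is equivalent to $2\langle R,\widehat Z-Z\rangle\ge-\theta\|\widehat Z-Z\|^2$. Expanding $\|R+\widehat Z-Z\|^2$ finishes the proof. $\square$

**Proof of Theorem 3.2.** We have $t_k^2=\tau^2A_K/A_k$. Since $A_K\le2\kappa-1\le\kappa^2$, every $t_k$ is at most $\xi$.

*The objective is at most an average of residuals.* By (A.1), $\|S^{(k)}\|_0-\|S^{(k-1)}\|_0\le(r_{k-1}-r_k)/t_k^2$. Summation by parts gives
$$
F_K\le r_K+\frac1{A_K}\sum_{k=1}^KA_k(r_{k-1}-r_k)=\frac1{A_K}\sum_{k=0}^{K-1}a_kr_k. \tag{A.2}
$$

*One step.* Let $N=D-Z-S$ and $d_k=\|D-S^{(k)}-Z\|^2$. Lemma 3.1(ii) gives $d_k\ge r_k+\gamma\|Z^{(k)}-Z\|^2$. Moreover,
$$
Z^{(k)}-Z=(N+S-S^{(k+1)})-E_{k+1},
$$
and the term in parentheses has squared norm $d_{k+1}$. Expand the square. Use Lemma 3.1(i), the bound $2\langle E_{k+1},N\rangle\le\varepsilon\|E_{k+1}\|^2+\|N\|^2/\varepsilon$, and $\|E_{k+1}\|^2\ge r_{k+1}$. We obtain
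$$
d_k\ge r_k+\gamma\Bigl(d_{k+1}+(1-\varepsilon)r_{k+1}-\frac{\|N\|^2}{\varepsilon}-2t_{k+1}\|S\|_1\Bigr). \tag{A.3}
$$
This step uses (3.1) only at the index $k$.

*Summation.* Multiply (A.3) by $\gamma^k$, sum over $0\le k\le K-2$, and use $d_{K-1}\ge r_{K-1}$. For $k\ge1$ the coefficient of $r_k$ is $(2-\varepsilon)\gamma^k$, so
$$
\Bigl(1-\frac\varepsilon2\Bigr)\sum_{k=0}^{K-1}a_kr_k\le d_0+\frac{A_K\|N\|^2}{2\varepsilon}+\|S\|_1\sum_{k=1}^{K-1}a_kt_k .
$$
For $k\ge1$ we have $A_{k+1}\le3A_k$, and hence $a_k/\sqrt{A_k}\le3(\sqrt{A_{k+1}}-\sqrt{A_k})$. The last sum is therefore at most $3\tau A_K$. Together with (A.2), this proves (3.2).

*Ratios.* Take $\varepsilon=1/(6\kappa)$. By Proposition 2.1 and $\|S\|_1\le\xi\|S\|_0$, the right side of (3.2) is at most
$$
\Bigl(\frac{1+\kappa^2}{A_K}+3\kappa\Bigr)F(S,Z).
$$
The factor in parentheses is at most $5\kappa^2$, and $(1-\varepsilon/2)^{-1}\le1+1/(11\kappa)$. This gives the first part of (3.3).

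Summing the geometric series gives
$$
\theta A_K=2-\theta-2\gamma^K. \tag{A.4}
$$
Thus $1/A_K=\theta/(2-\theta)+2\gamma^K/((1+\gamma)A_K)$. The second part of (3.3) follows from $2\gamma\le1+\gamma$ and $A_K\ge(2K-1)\gamma^{K-1}$. If $K=\lfloor\kappa\rfloor$, then $2K-1\ge\kappa/2$, so $(1+\kappa^2)/(2K-1)\le4\kappa$. $\square$

**Proof of Corollary 3.3.** We verify (3.1) with $p'=p$. Use the comparison pair $(0,Z^{(0)})$, for which $d_0=\|N\|^2=r_0\le\delta^2\sigma_p(D)^2$.

Let $k<K$, and suppose that (3.1) holds at all earlier indices. With $\varepsilon=1$, (A.3) gives $d_{j+1}\le d_j/\gamma+r_0$ for $j<k$. Since $\theta\ge\delta$ and $\gamma^k\ge\beta$,
$$
d_k\le r_0\gamma^{-k}/\theta\le\beta^2\sigma_p(D)^2 .
$$
Weyl's inequality gives $\sigma_p(D-S^{(k)})\ge\sigma_p(Z^{(0)})-\sqrt{d_k}\ge(1-\beta)\sigma_p(D)$. Also $\sigma_{p+1}(D-S^{(k)})\le\sqrt{r_k}\le\sqrt{r_0}\le\delta\sigma_p(D)$. So (3.1) holds at $k$.

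Either $K=\lfloor\kappa\rfloor$ or $\gamma^K<\beta$. In both cases, Theorem 3.2 and (A.4) bound the ratio by $\frac{\theta}{2-\theta-2\beta}(1+\kappa^2)+8\kappa$. Finally,
$$
\frac{\theta}{2-\theta-2\beta}=\frac{\delta}{2(1-\beta)^2-\beta^3}\le\frac{\delta}{2-4\beta}.\qquad\square
$$

**Proof of Theorem 3.6.** We may assume $M:=\lfloor\kappa^2/(8K)\rfloor\ge1$. Choose $H\ge\xi\max\{10,\kappa,1/\delta\}$ and put $h=H/\sqrt{KM}$. Let $D$ have first row $(H,\xi)$ and $M$ further rows $(h,0)$. Removing the entry $\xi$ leaves a matrix of rank one. Hence $0<F^*\le\tau^2$, $r_k\le r_0\le\xi^2$, and $(D,1)\in\mathcal D_\delta$.

We claim that the rows of $D-S^{(k)}$ are $H(1,x_k)$ and $M$ copies of $h(1,y_k)$, with $0\le y_k\le x_k\le x_0=\xi/H$. Assume this at step $k$. The leading right singular vector is a nonnegative combination of the rows, so its slope $z$ lies in $[y_k,x_k]$. The second column of $Z^{(k)}$ has entries $Hx'$ and $hy'$, where
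$$
x'=\frac{z+z^2x_k}{1+z^2}\in[z,x_k],\qquad y'=\frac{z+z^2y_k}{1+z^2}\in[y_k,z].
$$
Residual rows are parallel to $(-z,1)$. Their first entries are therefore at most $z\xi\le\tau$ in magnitude, and the first column of $S^{(k+1)}$ vanishes. No entry of the second column is clipped. Thus $x_{k+1}\in\{x',x_0\}$, while $y_{k+1}=y'$ if $hy'>t_{k+1}$ and $y_{k+1}=0$ otherwise. This proves the claim.

If $y_k>0$, then $F_k\ge M\tau^2$. In this case $hy'\ge hy_k>t_k\ge t_{k+1}$, so all later $y_j$ are positive as well.

If $y_k=0$, the eigenvector equation for the Gram matrix gives
$$
z=\frac{x_k(1+x_kz)}{1+1/K+x_kz}\ge\frac{x_k}{1+1/K},\qquad x_{k+1}\ge z .
$$
Hence, if $k<K$ and $y_0=\dots=y_k=0$, then $z\ge x_0/e$ and
$$
(hy')^2\ge\frac{\xi^2}{KM(1.01e)^2}>\tau^2 .
$$
The residual alone then gives $F_k\ge M\tau^2$. For $k=K-1$, the same bound forces $y_K>0$, since $t_K=\tau$. This proves the first assertion.

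For the adaptive rule, suppose $y_0=\dots=y_{K-1}=0$. For $k<K$, the two singular values of $D-S^{(k)}$ have product $H^2x_k/\sqrt K$. The square of the larger lies between $H^2(1+1/K)$ and $H^2(1.01+1/K)$. Consecutive residual norms therefore have quotient at least $1/(1.1\cdot1.005)>0.9$. The rule lowers the penalty at every step after the warm-up, so $\lambda_K=\lambda$ and the argument above applies. $\square$

**Proof of Lemma 4.2.** Let $v$ be a unit vector with $Zv=0$, extended by zero to $V$. Then $v^\top(D-S)v\le\|D-S-Z\|<(1-\varepsilon)\sigma$, so
$$
\sigma(\varepsilon+\Lambda v^\top Lv)<v^\top Sv. \tag{A.5}
$$
Since $\|S\|_0\le\sigma^2/\tau^2$, the box gives $\|S\|\le\kappa\sigma$ and $\|S\|_1\le\xi\sigma^2/\tau^2$. In particular, $v^\top Lv<\kappa/\Lambda$.

Let $\bar v$ be $v$ clipped to $[-M^{-1/2},M^{-1/2}]$, and put $w=|v-\bar v|$ entrywise. Then
$$
v^\top Sv\le\bar v^\top S\bar v+2\|S\|\|w\|\le\|S\|_1/M+2\kappa\sigma\|w\|\le\varepsilon\sigma/2+2\kappa\sigma\|w\| .
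$$
By (A.5), $\|w\|>\varepsilon/(4\kappa)$. The map $v_i\mapsto w_i$ is 1-Lipschitz, so
$$
w^\top Lw\le v^\top Lv<\kappa/\Lambda<\|w\|^2/8 .
$$

Now apply the usual Cheeger sweep to $T_t=\{i:w_i^2>t\}$. By Cauchy–Schwarz,
$$
\int_0^\infty\operatorname{cut}(T_t)\,dt=\tfrac12\sum_{i,j}B_{ij}|w_i^2-w_j^2|\le\sqrt{2\,w^\top Lw}\,\|w\|<\tfrac12\|w\|^2=\tfrac12\int_0^\infty|T_t|\,dt .
$$
Some nonempty $T_t$ therefore has $\Phi(T_t)<1/2$, and $|T_t|\le\|w\|_0\le M$. It is found by testing the superlevel sets of $|v|$, for which an unnormalized rational kernel vector suffices. $\square$

**Proof of Theorem 4.3.** Suppose that an algorithm has ratio $\alpha$ as in (i) or (ii). We use it to decide the problem in Hypothesis 4.1.

*Constants.* In case (i), set $\delta=1$ and $\alpha_0=1+\kappa^2$. In case (ii), we may decrease $\delta$ slightly to make it rational. We then choose a rational $\varphi\in(0,\sqrt\delta)$ with $\alpha<\alpha_0:=\varphi^2\kappa^2/2$.

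In both cases choose a rational $\varepsilon\in(0,1)$ with $\alpha<(1-\varepsilon)^2\alpha_0$, and integers $\Lambda\ge\max\{128\kappa^3/\varepsilon^2,1/\delta\}$ and $c\ge4\kappa^2/\varepsilon$. Constants $0<\eta\le\eta_0\le1/2$ are fixed below. Let $s=\mu|V|$. We may assume $s\ge4$.

*Instances.* For $U\subseteq V$ with $|U|\le\eta_0s$, put $W=V\setminus U$. In case (i), let
$$
\sigma=s(\xi+\tau^2/\xi),\qquad D_U=\sigma(I+\Lambda L_W).
$$
In case (ii), add a disjoint complete graph with loops on a set $V'$ of $c^2s$ vertices. Its Laplacian is $L'=I-\mathbf 1\mathbf 1^\top/|V'|$. Let
$$
\sigma=\varphi\xi cs,\qquad D_U=\sigma\bigl[(\delta^{-1}I+\Lambda L_W)\oplus(I+\Lambda L')\bigr].
$$
The rank budget is one less than the order of $D_U$. The first instance lies in $\mathcal D_1$. The second has one eigenvalue $\sigma$ and all others at least $\sigma/\delta$, so it lies in $\mathcal D_\delta$.

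Lemma 4.2 applies to both, with $M\le Cs$ for an integer $C$ independent of $\eta_0$, $\eta$, and the graph. In case (ii), $M\le|V'|/2$, and nonempty subsets of $V'$ of at most this size have $\Phi\ge1/2$. The part of the extracted set that lies in $W$ is therefore nonempty and still has $\Phi<1/2$.

*The optimum in the Yes case.* Let $T$ be the promised set and $T'=T\setminus U$. Then $(1-\eta_0)s\le|T'|\le s$ and $\operatorname{cut}(T')\le\operatorname{cut}(T)+|U|$. So the unit vector $x=\mathbf 1_{T'}/\sqrt{|T'|}$ satisfies $x^\top Lx\le4\eta_0$.

In case (i), take $S=\xi\mathbf 1_{T'}\mathbf 1_{T'}^\top$. Then $D_U-S\succeq(\sigma-\xi s)I\succ0$, so its least singular value is at most $x^\top(D_U-S)x$. Therefore
$$
\frac{F^*}{\sigma^2}\le\Bigl(1+4\Lambda\eta_0-\frac{(1-\eta_0)\kappa^2}{1+\kappa^2}\Bigr)^2+\frac{\kappa^2}{(1+\kappa^2)^2}.
$$
The right side tends to $1/(1+\kappa^2)=1/\alpha_0$ as $\eta_0\to0$.

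In case (ii), take $S=\xi(\mathbf 1_{T'}\mathbf 1_{V'}^\top+\mathbf 1_{V'}\mathbf 1_{T'}^\top)$. The compression of $D_U-S$ to the orthonormal pair $x$, $\mathbf 1_{V'}/\sqrt{|V'|}$ has determinant at most
$$
\xi^2c^2s^2\bigl[\varphi^2(\delta^{-1}+4\Lambda\eta_0)-(1-\eta_0)\bigr],
$$
which is negative for small $\eta_0$. Since $D_U\succ0$, the matrix $D_U-tS$ is singular for some $t\in(0,1)$. The pair $(tS,D_U-tS)$ is feasible, so $F^*\le2\tau^2c^2s^2=\sigma^2/\alpha_0$.

In either case, fix $\eta_0$ so small that $\alpha F^*<(1-\varepsilon)^2\sigma^2$ for every Yes instance and every admissible $U$. Set $\eta=\eta_0/(18(C+1)^2)$.

*The test.* Start from $U=\varnothing$. While $|U|\le\eta_0s$, run the algorithm on $D_U$. Reject if its value is at least $(1-\varepsilon)^2\sigma^2$. Otherwise add to $U$ the subset of $W$ supplied by Lemma 4.2. Accept when the loop ends. This takes polynomial time and accepts every Yes instance.

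On acceptance, $\eta_0s<|U|\le(C+1)s$. The cut function is subadditive, so $\Phi(U)<1/2$ and $\mathbf 1_U^\top B\mathbf 1_U>\eta_0s/2$.

In a No instance, every set $T$ of at most $s$ vertices has $\mathbf 1_T^\top B\mathbf 1_T\le\eta s$, because it lies in a set of exactly $s$ vertices. Split $U$ into at most $3(C+1)$ parts of size at most $s/2$. Summing over pairs of parts gives
$$
\mathbf 1_U^\top B\mathbf 1_U\le9(C+1)^2\eta s=\eta_0s/2 .
$$
Hence every No instance is rejected. $\square$

**Proof of Proposition 4.4.** We use Smooth Label Cover as stated in [4, Theorem 2.1], following [9]. An instance consists of a regular graph on $V$, a label set $\Sigma$, and a map $\pi_{eu}$ on $\Sigma$ for each edge $e$ and endpoint $u$. A labeling $\ell$ satisfies $e=uv$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$.

For every $\zeta>0$ there is $\Delta$ such that, for every $\chi>0$ and a suitable fixed $\Sigma$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. The instances have the following properties.

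- Every fiber of every $\pi_{eu}$ has at most $\Delta$ elements.
- For every $u$, two distinct labels have the same image under $\pi_{eu}$ for at most a fraction $\chi$ of the edges $e$ at $u$.
- Any set containing at least half of the vertices spans at least $1/8$ of the edges.

Take $q=\lfloor\kappa/2\rfloor$, $J=81q^3$, $\zeta=1/(16J^2)$, and $\chi=1/(16J^2\Delta^4)$.

*Construction.* Let $\mathcal X$ be the space of $x\in\mathbb R^{V\times\Sigma}$ such that, for every edge $e=uv$ and every $j$,
$$
\sum_{\pi_{eu}(i)=j}x_{ui}=\sum_{\pi_{ev}(i)=j}x_{vi}.
$$
Index $m$ rows by $(u,\omega)\in V\times\{1,\dots,q\}^\Sigma$, and put
$$
g_x(u,\omega)=\sum_ix_{ui}\bigl(\mathbf 1_{\omega_i=1}-1/q\bigr).
$$
Let $Q$ be a rational basis matrix of $\{g_x:x\in\mathcal X\}$ that contains an identity submatrix, and let $p$ be its number of columns. If $p=0$, the instance is unsatisfiable. Otherwise set
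$$
b=(\xi/q)\mathbf 1,\qquad H=m\xi,\qquad D=[\Lambda Q,\ b],
$$
with an integer $\Lambda\ge H+H/\delta+200H^2/\tau$. Since $b$ is orthogonal to the columns of $Q$, we have $p<m$. Since $\sigma_p(D)\ge\Lambda$ and $\|b\|\le H$, we have $(D,p)\in\mathcal D_\delta$.

*Completeness.* If $x$ is the indicator of a satisfying labeling, then $x\in\mathcal X$, and $b+\xi g_x$ has $m/q$ entries equal to $\xi$ and all others zero. Place it in the last column of $S$. This gives $F^*\le m\tau^2/q$.

*Soundness.* Since $q/40\ge\kappa/100$, it suffices to show that $F(S,Z)\le m\tau^2/40$ yields a labeling that satisfies a fraction $\zeta$ of the edges.

Define $\psi(y)=\min_{|s|\le\xi}\{(y-s)^2+\tau^2\mathbf 1_{s\ne0}\}$, and let $\Psi$ be its sum over the coordinates of a vector. Then $\psi(y)\ge\min\{y^2,\tau^2\}$ and $\psi(y)\ge y^2/(1+\kappa^2)$. Also $\sqrt\Psi$ is 1-Lipschitz, being a minimum of 1-Lipschitz functions.

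Write $D-Z=[X,y]$. Its norm is at most $H$ by Proposition 2.1. Thus $\Lambda Q-X$ has rank $p$, and $b-y=(\Lambda Q-X)z$ for some $z$ with $\|z\|\le2H/(\Lambda-H)$. The vector $y'=b-\Lambda Qz=y-Xz$ lies within $\tau/100$ of $y$. Since $\Psi(y)\le m\tau^2/40$, we get $\Psi(y')<m\tau^2/32$. Moreover, $y'=\xi(1/q+g_x)$ for some $x\in\mathcal X$.

Call $u$ *good* if $\mathbb E_\omega\psi(y'_{u\omega})<\tau^2/16$. At least half of the vertices are good. Fix a good $u$, and put $g=g_x(u,\cdot)$ and $\beta=1/(3q)$. Since $\xi/(2q)\ge\tau$, we have $|1/q+g|<1/(2q)$ with probability greater than $15/16$. Hence $\mathbb P(g>0)<1/16$ and $\mathbb Eg^2>\beta^2$.

Suppose that $|x_{ui}|\le\beta$ for all $i$. As $g$ is a sum of independent centered terms bounded by $\beta$,
$$
\mathbb Eg^4\le3(\mathbb Eg^2)^2+\beta^2\mathbb Eg^2\le4(\mathbb Eg^2)^2 .
$$
Hölder's inequality gives $(\mathbb E|g|)^2\ge\mathbb Eg^2/4$. Then $\mathbb P(g>0)\ge(\mathbb Eg_+)^2/\mathbb Eg^2\ge1/16$, a contradiction. So some $|x_{ui}|$ exceeds $\beta$. In addition,
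$$
\tfrac1q\bigl(1-\tfrac1q\bigr)\sum_ix_{ui}^2=\mathbb Eg^2\le\frac{1+\kappa^2}{16\kappa^2},
$$
so $\sum_ix_{ui}^2\le q$.

The decoding now follows [4]. For good $u$, the lists
$$
\mathcal L_u=\{i:|x_{ui}|\ge\beta/3\},\qquad \mathcal L'_u=\{i:|x_{ui}|\ge\beta/(3\Delta)\}
$$
have at most $J$ and $J\Delta^2$ elements, respectively. At least a fraction $1/8-\chi J^2\Delta^4=1/16$ of the edges $e=uv$ have good endpoints, with $\pi_{eu}$ injective on $\mathcal L'_u$ and $\pi_{ev}$ injective on $\mathcal L'_v$.

On such an edge, take $i$ with $|x_{ui}|>\beta$. The sum over its fiber exceeds $2\beta/3$ in magnitude. The matching fiber at $v$ has the same sum and at most one element of $\mathcal L'_v$, so it meets $\mathcal L_v$. Drawing labels uniformly from the lists $\mathcal L_u$ therefore satisfies an expected fraction at least $1/(16J^2)=\zeta$ of the edges. $\square$

**Proof of Theorem 2.3.** Part 1 follows from Proposition 2.1 and Theorem 4.3(i).

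For part 2, the upper bound is Corollary 3.3 when $\delta\le1/64$, and Proposition 2.1 otherwise. Theorem 4.3 and Proposition 4.4 give $\alpha^*(\delta)\ge\max\{1,\kappa/100,\delta\kappa^2/2\}$.

Part 3 follows from Corollary 3.3 and Theorem 4.3(ii). $\square$

## References

1. F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff, *A PTAS for $\ell_p$-low rank approximation*, SODA, 2019; arXiv:1807.06101.
2. B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, *Hypercontractivity, sum-of-squares proofs, and their applications*, STOC, 2012.
3. D. Bertsimas, R. Cory-Wright, and N. Johnson, *Sparse plus low rank matrix decomposition: A discrete optimization approach*, J. Mach. Learn. Res., 24 (2023).
4. J. Briët, O. Regev, and R. Saket, *Tight hardness of the non-commutative Grothendieck problem*, FOCS, 2015; arXiv:1412.4413.
5. K. Bringmann, P. Kolev, and D. P. Woodruff, *Approximation algorithms for $\ell_0$-low rank approximation*, NIPS, 2017.
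6. E. J. Candès, X. Li, Y. Ma, and J. Wright, *Robust principal component analysis?*, J. ACM, 58 (2011).
7. I. Csiszár and G. Tusnády, *Information geometry and alternating minimization procedures*, Statist. Decisions, Suppl. 1 (1984).
8. N. Gillis and S. A. Vavasis, *On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation*, Math. Oper. Res., 43 (2018).
9. V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, *Bypassing UGC from some optimal geometric inapproximability results*, SODA, 2012.
10. P. Jain, A. Tewari, and P. Kar, *On iterative hard thresholding methods for high-dimensional M-estimation*, NIPS, 2014.
11. H. Lin, V. Mirrokni, and D. P. Woodruff, *The condition-number barrier in sparse least squares*, arXiv:2608.02588, 2026.
12. H. Liu and R. F. Barber, *Between hard and soft thresholding: Optimal iterative thresholding algorithms*, Inf. Inference, 9 (2020); arXiv:1804.08841.
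13. Z.-K. Lyu, X. Liu, Q.-Y. Shu, L. Wang, and W. Zhang, *Robust principal component analysis via $\ell_0$ alternating minimization*, arXiv:2610.41492, 2026.
14. P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, *Non-convex robust PCA*, NIPS, 2014.
15. P. Raghavendra and D. Steurer, *Graph expansion and the unique games conjecture*, STOC, 2010.
16. P. Raghavendra, D. Steurer, and M. Tulsiani, *Reductions between expansion problems*, CCC, 2012; arXiv:1011.2586.
17. S. Shalev-Shwartz, N. Srebro, and T. Zhang, *Trading accuracy for sparsity in optimization problems with sparsity constraints*, SIAM J. Optim., 20 (2010).
18. Z. Song, D. P. Woodruff, and P. Zhong, *Low rank approximation with entrywise $\ell_1$-norm error*, STOC, 2017.
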